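# Evaluation Complexity of Piecewise Smooth Minimization with Known Hyperplanes of Nondifferentiability

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how many function values are needed to find an approximate Clarke stationary point of a Lipschitz, possibly nonconvex, function of $n$ variables that is smooth outside a known family of rational hyperplanes. Let $q\ge n^2$ bound the number of hyperplanes, the bit length of their coefficients, the Lipschitz constants of the function and of its gradient on each piece, the initial optimality gap and the reciprocal of the tolerance. For large $n$, the randomized complexity is $q^{\Theta(\sqrt n)}$. The upper bound is attained by a recursive search that samples the pieces at random. The lower bound holds even for piecewise affine functions and for methods that use derivatives. If the hyperplanes are nondegenerate, polynomially many evaluations suffice. The upper bounds count exact function evaluations, not arithmetic operations.

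**Keywords** Direct search · Nonsmooth optimization · Clarke stationarity · Degeneracy · Worst-case complexity

## 1 Introduction

A pattern search method compares the objective value at the current iterate with its values along finitely many directions. If the gradient is Lipschitz continuous, the coordinate directions and a sufficient decrease test yield a gradient of norm at most $\varepsilon$ within $O(n^2\varepsilon^{-2})$ evaluations [1]. At a kink, however, a fixed set of directions may miss every descent direction.

Bogani, Gasparo and Papini [2] overcame this difficulty for the function $\|A^Tx-b\|_1$. Its kinks lie on known hyperplanes, and they searched along the generators of the cones cut out by the nearby ones. They regarded this function as a model for piecewise differentiable problems, which they later treated in [3]. At most $2n$ directions are needed when the normals of the nearby hyperplanes are linearly independent. Otherwise there may be exponentially many: for the hyperplanes $x_i=0$ and $x_i=x_j$, every nonzero 0–1 vector is a generator. The convergence theory is asymptotic. It leaves open what a problem with known kinks costs, and whether degeneracy is an obstacle for all methods.

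General complexity theory does not settle this. For arbitrary Lipschitz functions, Kornowski and Shamir [4] proved that getting near a point with a small Clarke subgradient takes $2^{\Omega(n)}$ queries, but their algorithms are not told where the kinks are. Most positive results concern Goldstein's weaker condition [5], which combines gradients from a ball of radius $\delta$. Randomized methods reach it at a cost polynomial in $1/\delta$ and $1/\varepsilon$ [6], while deterministic methods need a cost exponential in $n$ [7, 8]; see [9] for a direct search bound. To deduce Clarke stationarity from that condition, $\delta$ may have to be exponentially small. The hardness results in [10, 11] concern a different task, namely testing a given point of an explicitly given piecewise affine function.

In this paper we consider
$$\min_{x\in\mathbb R^n} f(x),\tag{1}$$
where $f$ is Lipschitz and has a Lipschitz gradient on each piece cut out by $m$ known rational hyperplanes. We seek a point with $\operatorname{dist}(0,\partial f(x))\le\varepsilon$. We prove that, if $n$ is large and $q\ge n^2$ bounds the size of the data (Definition 2.2), the best randomized algorithm needs
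$$q^{\Theta(\sqrt n)}$$
evaluations in the worst case. Thus the problem is subexponential when $q$ is polynomial in $n$, although the number of pieces can be $m^{\Omega(n)}$. It is not polynomial, and degeneracy is responsible: without it, a deterministic method needs only polynomially many evaluations. To our knowledge, neither a subexponential upper bound nor a superpolynomial lower bound was available for this class. Our algorithms use local models, so they are not pattern searches in the strict sense, and their arithmetic cost may be exponential.

Several ingredients have earlier sources. Random sampling before a local search goes back to Aldous [12], and the penalty we use is that of Ekeland's principle [13]. The resulting recursion recalls the subexponential simplex algorithms [14, 15]. The step at the smallest scale adapts the minimum norm iteration of [6]; see also [16]. Hidden paths, and paths indexed by a clock coordinate, are established tools for lower bounds [12, 17, 18]. What we add is a way to reduce the number of relevant pieces repeatedly across scales, and a nesting of hidden paths that keeps both the Lipschitz constant and the number of hyperplanes polynomial.

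Section 2 fixes the model and proves two preliminary facts. Section 3 treats descent at small scales and the nondegenerate case. Section 4 contains the algorithm and the upper bound, and Sect. 5 the lower bound. Open questions are collected in Sect. 6.

We write $a_j\neq0$ for the $j$th column of $A\in\mathbb R^{n\times m}$, where $m\geq1$, and put $\rho_j(x):=a_j^Tx-b_j$ and $\Pi_j:=\{x:\rho_j(x)=0\}$. The norm $\|\cdot\|$ is Euclidean, and $B(x,\Delta)$ is a closed ball. The right directional derivative is $Df(x,d)$, and $\partial f$ is the Clarke subdifferential [19]. Constants in $O(\cdot)$ are absolute.

## 2 Background

A *cell* is the closure of a connected component of $\mathbb R^n\setminus\bigcup_j\Pi_j$. Cells are convex, and their number $M$ is at most $\sum_{i\le n}\binom mi\le(m+1)^n$.

**Assumption 2.1** The function $f$ is $G$-Lipschitz, it has an $L$-Lipschitz gradient in the interior of each cell, and $f(0)-\inf f\le F$.

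**Assumption 2.2** The entries of $A$ and $b$ are integers of absolute value at most $H$.

Rational data are put in this form by clearing denominators. The gradient extends continuously to each cell $C$, and we denote the extension by $\nabla f_C$. For $x,y\in C$, we have $\nabla f_C(x)\in\partial f(x)$ and
$$|f(y)-f(x)-\nabla f_C(x)^T(y-x)|\le \tfrac L2\|y-x\|^2.\tag{2}$$

**Definition 2.1** A point $x$ is *$\varepsilon$-stationary* if $\operatorname{dist}(0,\partial f(x))\le\varepsilon$. It is *directionally $\varepsilon$-stationary* if $Df(x,d)\ge-\varepsilon\|d\|$ for all $d$.

The second property implies the first, because the support function of $\partial f(x)$ dominates $Df(x,\cdot)$.

An algorithm knows $A,b,G,L,F$ and $\varepsilon$. It obtains exact values of $f$ at points of its choice, and only these evaluations are counted. Enlarging $G$ and $L$ if necessary, we suppose that $0<\varepsilon\le\min\{G,L\}$.

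**Definition 2.2** A problem has *size $q$* if $m\le q$, $\varepsilon=1/q$, and Assumptions 2.1 and 2.2 hold with $G=L=F=q$ and $H=2^q$. We denote by $\mathcal C(n,q)$ the least number of evaluations with which a randomized algorithm finds an $\varepsilon$-stationary point, with probability at least $2/3$, on every problem of size $q$ in $\mathbb R^n$.

**Proposition 2.1** *Under Assumption 2.1, given a cell $C$ and $x\in C$, the vector $\nabla f_C(x)$ can be approximated to any prescribed positive accuracy with $n+1$ evaluations.*

*Proof* Take an interior point $x'$ of $C$ close to $x$, and a step $h$ so small that the forward difference points at $x'$ lie in $C$. By (2), the error is at most $L\|x'-x\|+Lh\sqrt n/2$. □

**Proposition 2.2** *Let Assumption 2.2 hold and put $\chi:=(2nH)^{(2n+1)(n+2)}$. If $\chi\Delta\le1$, then the cells meeting $B(x,\Delta)$ have a common point in $B(x,\chi\Delta)$.*

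*Proof* Put $\theta:=(2nH)^{2n+1}$. We first show that, for $r\le1/\theta$, the intersection of the hyperplanes meeting $B(x,r)$ contains a point of $B(x,\theta r)$. If there are no such hyperplanes, the intersection is understood to be $\mathbb R^n$.

Choose a maximal subfamily with independent normals, and let $X$ be its intersection. The Gram matrix of these normals has determinant at least $1$ and trace at most $(nH)^2$. Their smallest singular value is therefore at least $(nH)^{1-n}$. Their residuals at $x$ form a vector of norm at most $nHr$, so the projection $\hat x$ of $x$ onto $X$ satisfies $\|\hat x-x\|\le(nH)^nr$.

If another $\Pi_j$ meets $B(x,r)$, then $\rho_j$ is constant on $X$. By Cramer's rule, $X$ contains a rational point whose coordinates have a common denominator at most $(nH)^n$. Hence this constant is zero or has modulus at least $(nH)^{-n}$. Since
$$|\rho_j(\hat x)|\le2(nH)^{n+1}r<(nH)^{-n},$$
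it is zero.

Now apply this fact with $r=\theta^i\Delta$ for $i=0,\dots,n+1$. We obtain $n+2$ nested nonempty affine subspaces, so those with indices $i$ and $i+1$ coincide for some $i\le n$. Thus some point of $B(x,\theta^{i+1}\Delta)$ lies on every hyperplane meeting that ball. It belongs to every cell meeting the ball. □

## 3 Descent Directions

At the scale of Proposition 2.2, a descent direction can be found without listing the generators of any cone.

**Lemma 3.1** *Let Assumptions 2.1 and 2.2 hold, and let $0<\chi\Delta\le\min\{1,\varepsilon/(32L)\}$. Given $x$, a deterministic procedure using $O(nmG^2/\varepsilon^2)$ evaluations finds either an $\varepsilon$-stationary point or a point $y$ with*
$$\|y-x\|=\Delta,\qquad f(y)\le f(x)-\varepsilon\Delta/2.$$

*Proof* For any cell $C$ meeting $B(x,\Delta)$, Proposition 2.1 provides a vector $g_C$ within $\varepsilon/8$ of $\nabla f_C(z)$ for all $z\in C\cap B(x,\chi\Delta)$. After a projection we may assume $\|g_C\|\le G$. Compute one such vector to begin with. At every stage, let $g$ be the shortest vector in the convex hull of those computed so far.

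If $\|g\|\le7\varepsilon/8$, the common point in Proposition 2.2 is $\varepsilon$-stationary. Otherwise evaluate $f$ at $y:=x-\Delta g/\|g\|$, and return $y$ if it gives the required decrease.

If it does not, cover $[x,y]$ by at most $m+1$ cells and compute their vectors. For one of these cells $C$ and some $z\in C\cap[x,y]$, we have $\nabla f_C(z)^Tg<\varepsilon\|g\|/2$. Hence
$$g_C^Tg<\tfrac58\varepsilon\|g\|<\tfrac57\|g\|^2 .$$
With $\lambda:=\|g\|^2/(14G^2)$, it follows that
$$\|g+\lambda(g_C-g)\|^2\le\|g\|^2-\tfrac47\lambda\|g\|^2+4G^2\lambda^2=\|g\|^2-\frac{\|g\|^4}{49G^2}.$$
Each unsuccessful stage therefore increases $\|g\|^{-2}$ by at least $1/(49G^2)$. There are $O(G^2/\varepsilon^2)$ stages, each using $O(nm)$ evaluations. □

Repeating this step solves (1), but the resulting bound is proportional to $\chi$. Under the nondegeneracy condition of [2, Proposition 3.1], much longer steps are possible, because the gradient jumps across different hyperplanes do not interact.

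**Theorem 3.1** *Let Assumption 2.1 hold, and suppose that the normals of the hyperplanes through any one point are linearly independent. Then a deterministic algorithm finds a directionally $\varepsilon$-stationary point with at most*
$$(2m+1)(n+1)\bigl(1+64(3m+1)LF/\varepsilon^2\bigr)$$
*evaluations. The data $A,b$ may be arbitrary real numbers.*

*Proof* For $z\in\Pi_j$, put $\kappa_j(z):=\nabla f_{C^+}(z)-\nabla f_{C^-}(z)$. Here $C^+$ and $C^-$ contain $z$, lie on the positive and negative sides of $\Pi_j$, and lie on the same side of every other hyperplane.

This vector does not depend on the pair chosen. Indeed, complete the forms $a_i^Td$ with $z\in\Pi_i$ to a linear coordinate system. The function $Df(z,\cdot)$ is linear on each orthant, so it is the sum of its restrictions to the axes. The jump of its gradient across one coordinate hyperplane is thus independent of the other signs. Since $\kappa_j$ is $2L$-Lipschitz on each set $C^+\cap C^-$, it is $2L$-Lipschitz on $\Pi_j$.

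Let $x$ be the current iterate, lying in a cell $C_0$. Put $\Delta:=\varepsilon/(8(6m+2)L)$ and $B:=B(x,\Delta)$. Choose $z_j\in\Pi_j\cap B$ whenever this set is nonempty. For a cell $C$ and $z\in C\cap B$, we claim that
$$\Bigl\|\nabla f_C(z)-\nabla f_{C_0}(x)-\sum_j\pm\kappa_j(z_j)\Bigr\|\le(4m+1)L\Delta .$$
The sum runs over the hyperplanes separating $C_0$ from $C$, with the sign of $\rho_j$ in the interior of $C$. To see this, follow the gradient along a segment that joins interior points of the two cells and crosses one hyperplane at a time. Then let its endpoints tend to $x$ and $z$. The continuous variation contributes at most $L\Delta$, and moving each crossing point to $z_j$ contributes at most $4L\Delta$.

Consequently, $2m+1$ gradient estimates of accuracy $L\Delta$ provide, for *every* cell $C$ meeting $B$, a vector $g_C$ within $\varepsilon/8$ of $\nabla f_C$ on $C\cap B$.

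Suppose that some $z\in B$ satisfies $g_C^Td\ge-\frac34\varepsilon\|d\|$ for all $C\ni z$ and all $d\in C-z$. Then $z$ is directionally $\varepsilon$-stationary, and we stop. Otherwise, $f+\frac\varepsilon2\|\cdot-x\|$ attains its minimum over $B$ on the boundary, since an interior minimizer would pass this test. Hence $\min_Bf\le f(x)-\varepsilon\Delta/2$.

Integrating the vectors $g_C$ along segments estimates $f(z)-f(x)$ within $\varepsilon\Delta/8$ for all $z\in B$. Move to a point whose estimate is at most $-3\varepsilon\Delta/8$. Then $f$ decreases by at least $\varepsilon\Delta/4$. Starting from $0$, there are at most $1+4F/(\varepsilon\Delta)$ iterations. □

## 4 Algorithm and Complexity Results

In the degenerate case we no longer try to model $f$ on all nearby cells. We sample some of them, move to the best point found, and recursively obtain a further decrease. By Lipschitz continuity, a whole ball around the new point is then better than every sampled cell. On average only a small fraction of the cells can meet such a ball, so the later recursive calls are cheap.

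Put
$$J:=\lceil\log_2\chi\rceil,\qquad \eta:=\frac{\varepsilon}{4J},\qquad \Delta_k:=\frac{2^{-k}\eta}{128L},\qquad \varepsilon_k:=\frac\varepsilon4+\eta\min\{k,J\},$$
$$\ell:=\Bigl\lceil\log_2\frac{16G}{\eta}\Bigr\rceil,\qquad U:=\frac{2^{14}J^3G^2}{\varepsilon^2},\qquad \alpha:=\sqrt{\frac{\ln U}{\ln(MU)}},\qquad s:=\lceil U^{1/\alpha}\rceil .$$
Note that $J=O(n^2\log(2nH))$, $J4^\ell\le U$ and $0<\alpha\le1$. For $k\ge J$, Lemma 3.1 applies with $\Delta=\Delta_k$.

**Algorithm 4.1** Data: $A,b,G,L,\varepsilon$.

- **Step 1** Set $x:=0$ and repeat $x:=\mathrm{SEARCH}(x,0)$ until the algorithm stops.

The procedure $\mathrm{SEARCH}(x,k)$ consists of the following steps.

- **Step 2.1** If $k\ge J$, apply Lemma 3.1 with $\Delta=\Delta_k$. If it finds an $\varepsilon$-stationary point, output that point and stop the whole algorithm. Otherwise return $y$.
- **Step 2.2** Put $B:=B(x,\Delta_k)$ and $\Phi(z):=f(z)+\varepsilon_k\|z-x\|$. Draw $s$ cells independently and uniformly from those meeting $B$.
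- **Step 2.3** For each sampled cell $C$, choose $p_C\in C\cap B$ and compute $g_C$ within $L\Delta_k$ of $\nabla f_C(p_C)$. Let $z_C$ minimize $g_C^Tz+\varepsilon_k\|z-x\|$ over $C\cap B$. Let $y^0$ minimize $\Phi$ among $x$ and the points $z_C$.
- **Step 2.4** For $t=0,1,\dots$, return $y^t$ if $\|y^t-x\|\ge\Delta_k/2$. Otherwise set
$$y^{t+1}:=\begin{cases}\mathrm{SEARCH}(y^t,k+1),&t=0,\\ \mathrm{SEARCH}(y^t,k+\ell),&t\ge1.\end{cases}$$

Within a call with $k<J$, put $\mu(C):=\min_{C\cap B}\Phi$. We call a cell meeting $B$ *low* if its value of $\mu$ is strictly smaller than that of every sampled cell.

**Lemma 4.1** *Let Assumptions 2.1 and 2.2 hold. Every call $\mathrm{SEARCH}(x,k)$ terminates, and the following statements hold.*

(i) *It either stops at an $\varepsilon$-stationary point or returns $y$ with*
$$\Delta_k/2\le\|y-x\|\le\Delta_k,\qquad f(y)+\varepsilon_k\|y-x\|\le f(x).$$

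(ii) *If $k<J$, Step 2.4 makes at most $4^\ell$ calls with $t\ge1$. For each of them, every cell meeting $B(y^t,\Delta_{k+\ell})$ is low.*

*Proof* For $k\ge J$, use Lemma 3.1. For $k<J$ we argue by downward induction.

A recursive call is made only when $\|y^t-x\|<\Delta_k/2$, so its ball lies in $B$. Its slope parameter is at least $\varepsilon_k+\eta$. The induction hypothesis and the triangle inequality give
$$\Phi(y^{t+1})\le\Phi(y^t)-\eta\|y^{t+1}-y^t\|.\tag{3}$$
We have $\Phi(y^0)\le f(x)$, while $\Phi\ge f(x)-G\Delta_k$ on $B$. Therefore at most $2^{\ell+1}G/\eta\le4^\ell/8$ calls with $t\ge1$ return a point, and at most one more stops the algorithm. This proves termination and the count in (ii). A returned point lies in $B$ and satisfies $\Phi(y)\le f(x)$, which proves (i).

By (2), the affine function $f(p_C)+g_C^T(z-p_C)$ is within $4L\Delta_k^2$ of $f$ on $C\cap B$. Hence every sampled cell satisfies
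$$\Phi(y^0)\le\Phi(z_C)\le\mu(C)+8L\Delta_k^2\le\mu(C)+\eta\Delta_k/16.$$
By (3), $\Phi(y^t)\le\Phi(y^0)-\eta\Delta_k/4$ for $t\ge1$. Moreover, $\Phi$ is $2G$-Lipschitz and $2G\Delta_{k+\ell}\le\eta\Delta_k/8$. Thus $\Phi\le\mu(C)-\eta\Delta_k/16$ throughout $B(y^t,\Delta_{k+\ell})$, for every sampled $C$. This completes the proof of (ii). □

**Theorem 4.1** *Under Assumptions 2.1 and 2.2, Algorithm 4.1 always stops at an $\varepsilon$-stationary point. Its expected number of evaluations is*
$$O\!\left(nm\,U\Bigl(1+\frac{LF}{\varepsilon^2}\Bigr)\exp\Bigl(2\sqrt{\ln U\,\ln(MU)}\Bigr)\right).\tag{4}$$

*Proof* Let $W=O(s\,nmG^2/\varepsilon^2)$ bound the number of evaluations made by one call, excluding its recursive calls. Define $E_k:=W$ for $k\ge J$, and
$$E_k:=W+(1+1/J)E_{k+1}\qquad(k<J).$$
This sequence is nonincreasing, and $E_0\le e(J+1)W$.

We claim that $\mathrm{SEARCH}(x,k)$ has expected cost at most $E_kN^\alpha$, where $N\geq1$ is the number of cells meeting $B(x,\Delta_k)$. This is clear for $k\ge J$.

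For $k<J$, let $N'$ be the number of low cells. An additional independent sample is strictly better than all $s$ previous ones with probability at most $1/(s+1)$. Thus $\mathbb E N'\le N/s$, and Jensen's inequality gives
$$\mathbb E\,(N')^\alpha\le N^\alpha/s^\alpha\le N^\alpha/U.$$
By downward induction, the first recursive call has expected cost at most $E_{k+1}N^\alpha$. By Lemma 4.1(ii), each later call has expected cost at most $E_{k+1}(N')^\alpha$, conditionally on the past. The total is at most
$$W+E_{k+1}N^\alpha+4^\ell E_{k+1}N^\alpha/U\le E_kN^\alpha,$$
which proves the claim.

Each call in Step 1 that returns a point decreases $f$ by at least $\varepsilon\Delta_0/8$. So Step 1 makes $O(1+JLF/\varepsilon^2)$ calls, each of expected cost at most $E_0M^\alpha$. Finally, $J^2G^2/\varepsilon^2\le U$, and both $s/2$ and $M^\alpha$ are at most $\exp\sqrt{\ln U\ln(MU)}$. This gives (4). □

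## 5 Lower Bounds

We now show that the square root in (4) cannot be improved. In this section a query at $x$ may reveal the *germ* of $f$ at $x$, that is, $f$ up to coincidence on a neighborhood of $x$. This includes the value, the subdifferential and all directional derivatives.

The construction has $K$ levels. At each level, descent follows a hidden path of $p$ segments. Except at the last level, every segment is closed by a door, which opens only at the end of a separate path at the next level. Altogether, at least $p^K$ segments have to be discovered.

Fix integers $K\ge1$, $p\ge2$ and $n\ge K(K+1)$, and put
$$P:=5p+10,\qquad Z:=pP,\qquad \Lambda:=8Z,\qquad \Gamma:=3\Lambda.$$
Split the first $K(K+1)$ coordinates of $x$ into blocks $x_1,\dots,x_K$. The function will not depend on the remaining coordinates. Write
$$\xi_k=(z_k,y_k):=\Gamma^{k-1}x_k\in\mathbb R\times\mathbb R^K.$$

A *word of level $k$*, for $1\le k\le K$, is an element $\sigma\in\{0,\dots,p-1\}^{k-1}$. The only word of level $1$ is $\emptyset$, and $\sigma c$ denotes $\sigma$ followed by the letter $c$. Each word has *keys*
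$$w_{\sigma,0}:=0,\qquad w_{\sigma,1},\dots,w_{\sigma,p}\in\{0,5,\dots,5(p-1)\}^K.$$
Let $\gamma_\sigma:\mathbb R\to\mathbb R^K$ be the continuous path that equals $w_{\sigma,c}$ on $[cP-5,cP+5]$ for $c=0,\dots,p$, is affine between these intervals, and is constant on the two remaining half-lines. Its components are $1$-Lipschitz. Define
$$\begin{aligned}
D_\sigma(z,y)&:=\max\{\|y-\gamma_\sigma(z)\|_\infty,\,-z,\,z-Z\},\\
\psi_\sigma(z,y)&:=2|z-Z|+D_\sigma(z,y),\\
\beta(z,y)&:=3Z+3|z|+\|y\|_\infty,\\
\delta_c(z)&:=\min\{z-cP,\,(c+1)P-z\},\qquad 0\le c<p.
\end{aligned}$$
The function $\psi_\sigma$ is nonnegative and vanishes only at $(Z,w_{\sigma,p})$. For $\sigma$ of level $k$, put
$$\begin{aligned}
\operatorname{gate}_\sigma(x)&:=\max_{j<k}\,\bigl(2-\delta_{\sigma_j}(z_j)\bigr),\\
\operatorname{door}_\sigma(x)&:=\max_{0\le c<p}\min\{\delta_c(z_k)-3,\ 4\psi_{\sigma c}(\xi_{k+1})-1\},
\end{aligned}$$
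with $\operatorname{gate}_\sigma:=-1$ if $k=1$ and $\operatorname{door}_\sigma:=-1$ if $k=K$. Finally, let
$$\begin{aligned}
h_\sigma&:=\max\{D_\sigma(\xi_k)-1,\ \operatorname{gate}_\sigma,\ \operatorname{door}_\sigma\},& T_\sigma&:=\max\{\psi_\sigma(\xi_k),\ \Lambda h_\sigma\},\\
\varphi_k&:=\min\Bigl\{\beta(\xi_k),\ \min_{\sigma\text{ of level }k}T_\sigma\Bigr\},& f&:=\sum_{k=1}^K\Gamma^{1-k}\varphi_k .
\end{aligned}\tag{5}$$

We shall use three properties, in which $\beta,D_\sigma,\psi_\sigma$ are evaluated at $\xi_k$.

(a) If $h_\sigma\ge1$, then $\Lambda h_\sigma>\beta$. Indeed, $\beta\le6Z+5p+4D_\sigma\le6Z+5p+4+4h_\sigma$. Hence $T_\sigma$ can be omitted from (5) near such a point.

(b) If $D_\sigma\le2$, then $\psi_\sigma\le2Z+6<\beta$.

(c) The function $\min\{\beta,T_\sigma\}$ depends on $\psi_{\sigma c}(\xi_{k+1})$ only through $\min\{\psi_{\sigma c},1/2\}$, and does so nondecreasingly. This follows from (a), since all door values at least $1$ have the same effect. There is no dependence where $\delta_c(z_k)\le3$, since nonpositive entries of $h_\sigma$ do not affect $T_\sigma$.

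We say that $x$ *visits* a word $\sigma$ of level $k$ if $\delta_{\sigma_j}(z_j)>1$ for all $j<k$. At most one word per level is visited. By (a), all other terms $T_\sigma$ can be omitted near $x$.

**Lemma 5.1** *There are $O(K^3p^6)$ hyperplanes, independent of the keys and with integer coefficients bounded by $p^{O(K)}$, on whose cells $f$ is affine. Moreover, $f$ is $O(\sqrt K p^4)$-Lipschitz, $f\ge0$ and $f(0)=O(p^2)$.*

*Proof* A nonconstant affine piece of a component of $\gamma_\sigma$ is determined by the index $c$ and two end values. So $O(p^3)$ affine functions of $z$ account for all words and all choices of keys. It follows from (5) that $\varphi_k$ is a continuous selection from a fixed family of $O(Kp^3)$ affine functions of $x$. After multiplication by $p$, their coefficients are integers bounded by $p^{O(K)}$.

For each $k$, take the hyperplanes on which two distinct members of this family agree. In the interior of a cell no two members agree. By connectedness, $\varphi_k$ coincides there with one of them.

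In the maximum norm, $\varphi_k$ is $2\Lambda$-Lipschitz in $\xi_k$, $16\Lambda$-Lipschitz in $\xi_{k+1}$, and $\Lambda$-Lipschitz in each $z_j$ with $j<k$. It depends on no other variable. Thus $f$ is Lipschitz in each block $x_k$ with constant
$$2\Lambda+16\Lambda\Gamma+\Lambda/(\Gamma-1)=O(p^4).$$
The last two assertions follow from $0\le\varphi_k\le\beta(\xi_k)$. □

**Lemma 5.2** *If $x_1\ne(Z,w_{\emptyset,p})$, then $\operatorname{dist}(0,\partial f(x))\ge1/(4\sqrt n)$.*

*Proof* We first select a level. Start with $k=1$ and $\sigma=\emptyset$. If $\operatorname{door}_\sigma(x)\ge0$, there is a letter $c$ with $\delta_c(z_k)\ge3$ and $\psi_{\sigma c}(\xi_{k+1})\ge1/4$. Pass to $\sigma c$ and repeat. This ends at a word $\sigma$ of some level $k\le K$ such that
$$\psi_\sigma(\xi_k)>0,\qquad \operatorname{door}_\sigma(x)<0,\qquad \delta_{\sigma_j}(z_j)\ge3\quad(j<k).$$
Write $(z,y):=\xi_k$, and drop the subscript $\sigma$. Near $x$,
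$$\varphi_k=\min\{\beta,\max\{\psi,\Lambda(D-1)\}\}.$$

Say that a function *falls* along $u$ if a sufficiently small step $tu$, $t>0$, lowers it by at least $t$ from every point near $(z,y)$. A finite maximum or minimum of continuous functions falls if all its active entries do.

Put $v:=(\gamma(z)-y)/D$ if $D>0$, and $v:=0$ otherwise. Then $\|v\|_\infty\le1$. Consider $u=(\tau,2v)$, where $|\tau|\le1$, with $\tau=1$ if $z<0$ and $\tau=-1$ if $z>Z$. If $D>0$, then $D$ falls along $u$. Indeed, an active entry $\pm(y_i-\gamma_i(z))$ changes at rate at most $-2+1$, and the conditions on $\tau$ take care of $-z$ and $z-Z$.

*Case 1: $\max\{\psi,\Lambda(D-1)\}<\beta$.* Take $\tau:=\operatorname{sign}(Z-z)$, with $\operatorname{sign}0=0$. If $D>0$, both $D$ and $\psi$ fall. If $D=0$, then $z\ne Z$ and $\varphi_k=\psi$ locally, and $\psi$ changes at rate at most $-2+1$. In either situation, both $\varphi_k$ and $\psi$ fall.

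*Case 2: $\max\{\psi,\Lambda(D-1)\}\ge\beta$.* By (a) and (b), we have $\psi\geq D>1$, and $\varphi_k=\min\{\beta,\Lambda(D-1)\}$ locally. Take $\tau:=-\operatorname{sign}z$. If $z\ne0$, then $\beta$ changes at rate at most $-3+2$. If $z=0$, then $v=-y/\|y\|_\infty$, and again $\beta$ falls. Hence $\varphi_k$ falls.

Now move the block $x_k$ along $u$, starting from any point near $x$. The $k$th summand of $f$ decreases at rate at least $1$. By (c), $\varphi_{k-1}$, if present, does not increase: in Case 1 the function $\psi$ falls, and in Case 2 it exceeds $1/2$. Earlier summands do not depend on $x_k$. Since $|\tau|\le1$, the later summands together increase at rate at most
$$\Lambda\sum_{i\ge1}\Gamma^{-i}\le\tfrac12.$$
Extending $u$ by zeros, we obtain $g^Tu\le-1/2$ for all $g\in\partial f(x)$. The result follows because $\|u\|\le2\sqrt n$. □

**Theorem 5.1** *Let $K\ge1$, $p\ge2$, $n\ge K(K+1)$ and $\varepsilon<1/(4\sqrt n)$. Consider a randomized algorithm that knows the hyperplanes of Lemma 5.1 and queries the germ of $f$ at most $Q$ times. For some choice of keys, the probability that its output is within distance $1$ of an $\varepsilon$-stationary point of (5) is at most*
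$$(Q+1)\,K\,(2/p)^K.\tag{6}$$

*Proof* We may assume that (6) is less than $1$, so that $KQ<p^K$. Draw the keys $w_{\sigma,c}$, $c\ge1$, independently and uniformly. Treat the output as an additional query.

For each word keep a counter $\nu_\sigma$, initially $0$. The keys $w_{\sigma,0},\dots,w_{\sigma,\nu_\sigma}$ are called *disclosed*, and $\sigma$ is *complete* if $\nu_\sigma=p$. At each query, raise by one the counter of every visited incomplete word $\sigma$ for which either $\sigma$ has level $K$ or the word $\sigma\nu_\sigma$ is complete. Here and below, counters and completeness refer to the state before the query.

Call the query $x$ *lucky* if some visited incomplete word $\sigma$, of level $k$, satisfies
$$z_k\ge(\nu_\sigma+\tfrac12)P\qquad\text{and}\qquad D_\sigma(\xi_k)<2.\tag{7}$$
If the query is not lucky, then
$$\psi_\sigma(\xi_k)\ge2\quad\text{for every visited incomplete word }\sigma\text{ of level }k.\tag{8}$$
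Indeed, $\psi_\sigma<2$ would imply $z_k>Z-1$ and $D_\sigma<2$.

We claim that the germ at a query that is not lucky can be computed from the keys disclosed up to and including that query. It suffices to consider $\min\{\beta,T_\sigma\}$ for a visited word $\sigma$ of level $k$.

By (c), a function $\psi_{\sigma c}$ matters only if $\sigma c$ is visited. If $\sigma c$ is complete, this function is known. If not, (8) shows that it can be replaced by $1/2$ near $x$. It remains to consider $\gamma_\sigma$. Put $\nu:=\nu_\sigma$.

- If $\sigma$ is complete or $z_k<\nu P+5$, then $\gamma_\sigma$ is known near $z_k$.
- If $\sigma$ is incomplete and $z_k\ge(\nu+\frac12)P$, then $D_\sigma\ge2$, and $T_\sigma$ can be omitted by (a).
- Otherwise, $\sigma$ is incomplete and $\nu P+5\le z_k<(\nu+\frac12)P$. If the counter is raised, $\gamma_\sigma$ is known near $z_k$. If it is not, the word $\sigma\nu$ is visited and incomplete. Then $\delta_\nu(z_k)\ge5$ and (8) give $\operatorname{door}_\sigma\ge2$, so $T_\sigma$ can again be omitted.

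Which alternative applies depends only on $x$ and the counters. This proves the claim.

Consider an auxiliary run in which every query is answered by this recipe, whether it is lucky or not. On inconsistent answers, let the algorithm continue arbitrarily. The auxiliary and true runs coincide until the first lucky query. In the auxiliary run, the undisclosed keys remain independent and uniform given the past.

Under the first inequality in (7), $\gamma_\sigma(z_k)$ is a convex combination of keys in which an undisclosed key has weight at least $1/2$. Given the other keys, the second inequality confines each of its $K$ components to an interval of length at most $8$. Such an interval contains at most two of the $p$ possible values. Since at most $K$ words are visited, each query is lucky with probability at most $K(2/p)^K$. The probability of any lucky query is therefore bounded by (6).

The word $\emptyset$ can become complete only after every other word has done so, which requires at least $p^K$ disclosures. Each query discloses at most $K$ keys. Thus $\emptyset$ is incomplete when the output is chosen. By Lemma 5.2, an output within distance $1$ of an $\varepsilon$-stationary point has $z_1\ge Z-1$ and $D_\emptyset(\xi_1)\le1$, so it is lucky. Hence (6) bounds the success probability averaged over the keys, and therefore for some choice of them. □

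Combining the two bounds gives the main result.

**Theorem 5.2** *There are absolute constants $c_1,c_2>0$ and $n_0$ such that, for $n\ge n_0$ and $q\ge n^2$,*
$$q^{\,c_1\sqrt n}\le\mathcal C(n,q)\le q^{\,c_2\sqrt n}.$$
*The lower bound remains valid if $f$ is piecewise affine, queries reveal germs, and the output need only be within distance $1$ of an $\varepsilon$-stationary point.*

*Proof* For a problem of size $q$, we have $\ln U=O(\ln q)$ and $\ln M\le n\ln(q+1)$. So (4) is $q^{O(\sqrt n)}$, and Markov's inequality gives the upper bound.

For the lower bound, take $K:=\lfloor\sqrt n\rfloor-1$ and $p:=\lfloor q^{1/25}\rfloor$. Then $K^3p^6\le q^{0.99}$. For large $n$, Lemma 5.1 shows that the problems (5) have size $q$, and $1/q<1/(4\sqrt n)$. By Theorem 5.1, success with probability $2/3$ requires
$$Q+1\ge\frac{2}{3K}\Bigl(\frac p2\Bigr)^K=q^{\Omega(\sqrt n)}.\qquad\square$$

**Remark 5.1** A complete search along conforming directions tests directional stationarity [2, Theorem 3.1]. In the degenerate case, this stronger property has exponential cost. For $w\in\{0,\dots,p-1\}^{n-1}$ and $x=(z,y)\in\mathbb R\times\mathbb R^{n-1}$, let
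$$t_w:=z-3\|y-zw\|_\infty,\qquad f_w:=\|x\|_\infty-2p\min\{1,\max\{0,t_w\}\}.$$
All the functions $f_w$ are affine on the cells of one family of $O(n^2p^2)$ hyperplanes. Take $d=-x$ where $t_w<0$, and $d=(1,w)$ where $0\le t_w<1$. In both cases $Df_w(x,d)\le-\|d\|/\sqrt n$. Thus, for $\varepsilon<1/\sqrt n$, every directionally $\varepsilon$-stationary point has $t_w\ge1$. The sets $\{t_w>0\}$ are disjoint, and $f_w=\|x\|_\infty$ outside its own set. For uniform $w$, an algorithm using $Q$ function values therefore succeeds with probability at most $(Q+1)p^{1-n}$.

## 6 Concluding Remarks

The results quantify the approach proposed in [2]. With known nondegenerate hyperplanes, the number of evaluations is polynomial and has the same dependence $\varepsilon^{-2}$ on the tolerance as smooth direct search. With arbitrary rational hyperplanes, the randomized cost of Clarke stationarity for problems of size $q\ge n^2$ is $q^{\Theta(\sqrt n)}$. No choice of search directions, and no access to derivatives, can make it polynomial.

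Several questions remain. We have not matched the constants in the exponent. The lower bound uses a ratio $G/\varepsilon$ that grows polynomially, so it does not cover a fixed ratio. We do not know the deterministic complexity of the degenerate case. Finally, Step 2.2 samples cells uniformly, and a direct implementation would list them. It would be interesting to attain the bound of Theorem 4.1 in arithmetic operations as well.
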